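# An Inverse-Square Memory Law for Generic Long-Run Control of Finite Quantum Systems under Inefficient Continuous Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the long-run average of an observable of a finite-dimensional quantum plant. The plant is monitored through inefficient diffusive channels, at least one of which is informative. The controller may process the record without restriction and apply arbitrarily strong Hamiltonians, at no cost, to the plant and to a noiseless, unobserved memory. As the memory grows, the optimal cost converges to the value of an explicit convex program with a single entropy constraint. Our main result is the sharp rate. If the coupling operators have no common nontrivial invariant subspace, then for almost every cost observable the excess cost with $k$ memory qubits is bounded above and below by constant multiples of $k^{-2}$. For these plants we also determine exactly when memoryless Markovian feedback already reaches the limiting cost. A two-level atom under homodyne detection illustrates both regimes.

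## I. Introduction

Quantum optimal control under continuous measurements is formulated in terms of the Belavkin filter [2,3]. Mulero-Martínez and Molina-Vilaplana [1] derived a Pontryagin principle for this problem from the Hamilton–Jacobi–Bellman (HJB) equation. They observed that the resulting forward-backward system can rarely be solved outside the linear-quadratic-Gaussian case, and they proposed state constraints as a further direction.

A basic question is how close to a target a noisy plant can be held, in the long run, when the detectors are inefficient (see [4, Sec. 7.5]). Exact stabilization by Markovian feedback is treated in [5], and particular feedback laws for a two-level atom are compared in [6]. General bounds on the fidelity [7] and numerical hierarchies of performance bounds [8] are also available.

We study this question for finite-dimensional plants with unrestricted Hamiltonian control. The controller may also couple the plant to a finite noiseless memory. The memory cannot be read or reset except through the plant, so it can store entropy but cannot dispose of it.

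Provided one channel is informative, we prove that a single entropy inequality describes the average states that can be sustained as the memory grows. For irreducible couplings and almost every cost, we prove that coming within $\varepsilon$ of the limiting cost requires a number of memory qubits of order $\varepsilon^{-1/2}$, and that this number suffices. The lower bound covers every adaptive strategy, including those that entangle the plant with the memory.

Several ingredients have precedents.

- The entropy inequality is a form of the second law with feedback [9]. Our treatment of its remainder follows Petz's resolvent method and its stability refinement by Carlen and Vershynina [10].
- Without measurement, the stabilizable states were described through conservation of the spectrum in [11].
- Entropy governs a single state transition assisted by a catalyst [12], and the variance of the surprisal has been used to bound the size of the catalyst [13]. In our problem the same memory meets the same plant forever, so correlations and errors are never discarded.
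- Our memory state has a tapered version of the embezzling spectrum of [14].
- Inverse-square laws are known for classical buffers [15].

To our knowledge, neither half of the memory law was known for quantum feedback.

Section II states the problem and the results. Section III develops the entropy balance. Section IV proves the lower bound, and Section V constructs the controllers. Section VI treats the two-level atom, and Section VII concludes. The statement about generic costs is proved in the Appendix.

## II. Quantum Optimal Control Problem

### A. Filter and admissible controls

The plant has Hilbert space $\mathbb C^n$, $n\ge2$, and the memory has Hilbert space $\mathbb C^d$. The case $d=1$ is ordinary measurement feedback. A plant operator $A$ is identified with $A\otimes I$. A state is *faithful* if it is positive definite.

The plant has coupling operators $L_1,\dots,L_m$, monitored with efficiencies $\eta_k$. Put $X_k=L_k+L_k^\dagger$. We assume throughout:

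**(A1)** $0\le\eta_k<1$ for every $k$. Channels with $\eta_k=0$ describe unobserved noise.

**(A2)** For some $k$, $\eta_k>0$ and $X_k$ is not scalar. Such a channel is called informative.

Define
$$\mathcal L\omega=\sum_k\big(L_k\omega L_k^\dagger-\tfrac12\{L_k^\dagger L_k,\omega\}\big),\qquad \mathcal B_k\omega=\sqrt{\eta_k}\,(L_k\omega+\omega L_k^\dagger),$$
and $\sigma_k(\omega)=\mathcal B_k\omega-(\operatorname{tr}\mathcal B_k\omega)\,\omega$. The conditional state of plant and memory satisfies
$$d\omega_t=\big(-i[u_t,\omega_t]+\mathcal L\omega_t\big)dt+\sum_k\sigma_k(\omega_t)\,dW_k. \tag{1}$$
The record is $dY_k=\operatorname{tr}(\mathcal B_k\omega_t)dt+dW_k$. Any internal Hamiltonian is absorbed into $u_t$.

**Definition.** A control is *admissible* if it is a bounded process of Hermitian operators on $\mathbb C^n\otimes\mathbb C^d$, progressively measurable with respect to the record and an independent random seed. The bound may depend on the control.

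As usual [3], (1) is obtained by normalizing the solution of
$$d\varrho_t=\big(-i[u_t,\varrho_t]+\mathcal L\varrho_t\big)dt+\sum_k\mathcal B_k\varrho_t\,dY_k. \tag{2}$$
Here $Y$ is a Wiener process under a reference measure with expectation $\mathbb E_0$, and the physical measure has density $\operatorname{tr}\varrho_t$. The propagator of (2) is completely positive, invertible and trace preserving in the mean. Hence faithful states remain faithful, and $\mathbb E\omega_t=\mathbb E_0\varrho_t$ is linear in $\omega_0$. We write $G_t$ for the propagator with $u=0$, which acts on the plant only.

**Problem QOC.** Given a Hermitian plant operator $C$, find
$$J_d=\inf_u\limsup_{T\to\infty}\operatorname{tr}C\bar\rho_T,\qquad \bar\rho_T=\frac1T\int_0^T\mathbb E\,\operatorname{tr}_{\rm mem}\omega_t\,dt .$$

All our bounds are uniform in the initial state. Constants implicit in $\lesssim$ and $O(\cdot)$ may depend on the plant, on $C$ and on a fixed faithful plant state. They never depend on $d$ or on the control.

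### B. The entropy rate

Let $F(\omega)=\operatorname{tr}f(\omega)$ with $f$ smooth on $(0,\infty)$. At faithful states, Itô's formula gives $dF=\mathcal GF\,dt+\sum_k\mathcal N_kF\,dW_k$, where $\mathcal N_kF=\operatorname{tr}f'(\omega)\sigma_k(\omega)$ and
$$\mathcal GF(\omega)=\sum_{k,i,j}\Big(|(L_k)_{ij}|^2\lambda_j\big(f'(\lambda_i)-f'(\lambda_j)\big)+\tfrac12f'[\lambda_i,\lambda_j]\,|\sigma_k(\omega)_{ij}|^2\Big). \tag{3}$$
Matrix elements refer to an eigenbasis of $\omega$ with eigenvalues $\lambda_i$, and $f'[\cdot,\cdot]$ is the divided difference of $f'$. The control does not appear in these coefficients.

Let $S(\omega)=-\operatorname{tr}\omega\log\omega$. We call $\mathfrak s=\mathcal GS$ the *entropy rate*. With $x_{ij}=\lambda_i/\lambda_j$,
$$\begin{aligned}\mathfrak s(\omega)={}&-\sum_k(1-\eta_k)\sum_{i,j}|(L_k)_{ij}|^2\lambda_j\log x_{ij}\\&-\sum_k\frac{\eta_k}2\Big(\sum_{i,j}|(X_k)_{ij}|^2\lambda_j\frac{x_{ij}\log x_{ij}}{x_{ij}-1}-(\operatorname{tr}X_k\omega)^2\Big).\end{aligned} \tag{4}$$
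To obtain (4), symmetrize the first term of (3) in $i,j$ and use
$$(\lambda_j-\lambda_i)(|a|^2\lambda_j-|b|^2\lambda_i)=|a\lambda_j+b\lambda_i|^2-\lambda_i\lambda_j|a+b|^2$$
with $a=(L_k)_{ij}$ and $b=(L_k^\dagger)_{ij}$. By (A2), $\mathfrak s(I/n)<0$. Define
$$\mathcal E=\text{closure of }\{\rho\text{ a faithful plant state}:\ \mathfrak s(\rho)\le0\},\qquad J_*=\min_{\rho\in\mathcal E}\operatorname{tr}C\rho. \tag{5}$$

A faithful plant state $\rho$ is *frozen* if $\mathcal GF(\rho)=0$ for every smooth $f$. We shall also use
$$\zeta_k(\rho)=\mathcal N_kS(\rho)=-\sqrt{\eta_k}\,\operatorname{tr}\big[(X_k-\operatorname{tr}X_k\rho)\,\rho\log\rho\big],$$
and $v(\rho)=\mathcal GS_2(\rho)$, where $S_2(\rho)=\operatorname{tr}\rho\log^2\rho$.

### C. Main results

**Theorem 1.** *Assume (A1) and (A2).*

*(i) The set $\mathcal E$ is convex, and every admissible control satisfies $\operatorname{dist}(\bar\rho_T,\mathcal E)\lesssim\log(nd)/T$.*

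*(ii) Let $\rho\in\mathcal E$ be faithful. For all large $d$ there is an admissible control under which $\bar\rho_T$ converges, from every initial state, to a limit within $O((\log d)^{-2})$ of $\rho$.*

*In particular, $J_d\ge J_*$ and $J_d\to J_*$.*

**Theorem 2.** *Assume (A1) and (A2), and let $C$ be nonscalar. Suppose that (5) has a faithful minimizer $\rho_*$, and that only scalars commute with $\rho_*$ and all the $L_k,L_k^\dagger$.*

*(a) If $\rho_*$ is frozen, then $J_d=J_*$ for every $d\ge1$. This value is approached by randomized Markovian feedback on the plant alone.*

*(b) Otherwise there are $c,c'>0$ and $p<\infty$ such that, for every $d\ge1$,*
$$\frac{c}{(\log nd)^{p}}\le J_d-J_*\le\frac{c'}{(\log nd)^{2}} .$$
*One can take $p=2$ if $v(\rho_*)\neq0$ or some $\zeta_k(\rho_*)\ne0$.*

**Theorem 3 (inverse-square law).** *Assume (A1) and (A2), and suppose that the $L_k$ have no common invariant subspace other than $0$ and $\mathbb C^n$. Then the hypotheses of Theorem 2 hold for every nonscalar $C$. For each $C$ outside a closed set of Lebesgue measure zero, there are $c,c'>0$ such that*
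$$\frac{c}{(\log nd)^{2}}\le J_d-J_*\le\frac{c'}{(\log nd)^{2}}\qquad(d\ge1).$$

## III. Entropy Balance in the Schrödinger Picture

Fix a faithful plant state $\rho$. Every plant operator decomposes as $A=\sum_rA_r$ with $\rho A_r\rho^{-1}=rA_r$, where $r$ runs over the distinct ratios of eigenvalues of $\rho$. For $x>0$ and a complex vector $z=(z_r)$, put
$$Q(x,z)=\int_0^\infty\Big|\sum_r\frac{r-x}{r+t}\,z_r\Big|^2\frac{dt}{x+t}.$$

**Lemma 4.** *There is a Hermitian plant operator $\Pi$ with $\operatorname{tr}\Pi\rho=\mathfrak s(\rho)$ such that, for every $d$ and every faithful $\omega$,*
$$\mathcal R(\omega):=\mathfrak s(\omega)-\operatorname{tr}\Pi\omega\ \ge\ \sum_k(1-\eta_k)\sum_{i,j}\lambda_j\,Q\big(x_{ij},((L_{k,r})_{ij})_r\big). \tag{6}$$

*Proof.* For operators $A,Z$ and $t>0$, completing the square gives
$$\sum_{i,j}\frac{\lambda_j|A_{ij}|^2}{x_{ij}+t}=\operatorname{tr}\omega\big(Z^\dagger A+A^\dagger Z-ZZ^\dagger-tZ^\dagger Z\big)+\sum_{i,j}\frac{\lambda_j|A_{ij}-(x_{ij}+t)Z_{ij}|^2}{x_{ij}+t}.$$
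Take $A=L_k$ or $A=X_k$, and $Z=\sum_rA_r/(r+t)$. The first term on the right is the expectation of a plant operator. The second is nonnegative, is integrable in $t$, and vanishes when $d=1$ and $\omega=\rho$. Insert this identity into (4) using
$$-\log x=\int_0^\infty\Big(\frac1{x+t}-\frac1{1+t}\Big)dt,\qquad-\frac{x\log x}{x-1}=\int_0^\infty\Big(\frac t{x+t}-1\Big)\frac{dt}{1+t}.$$
Finally, write $(\operatorname{tr}X_k\omega)^2$ as an affine function plus $(\operatorname{tr}X_k\omega-\operatorname{tr}X_k\rho)^2$. The affine terms define $\Pi$. Keeping only the remainders with $A=L_k$ gives (6). ∎

*Proof of Theorem 1(i).* For $d=1$, Lemma 4 gives a supporting plane of $\mathfrak s$ at each faithful state. Thus $\mathfrak s$ and $\mathcal E$ are convex.

By continuity in the initial state we may suppose that $\omega_0$ is faithful. Let $\langle\cdot\rangle$ denote expectation followed by averaging over $[0,T]$. Since $\mathcal N_kS$ is bounded and $\mathfrak s$ is bounded below,
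$$\langle\mathfrak s(\omega)\rangle=\frac{\mathbb ES(\omega_T)-S(\omega_0)}T\le\frac{\log nd}T. \tag{7}$$
Lemma 4 with $\rho=\bar\rho_T$ now gives $\mathfrak s(\bar\rho_T)\le\log(nd)/T$. Mixing $\bar\rho_T$ with a fraction $O(\log(nd)/T)$ of $I/n$ produces a point of $\mathcal E$. ∎

The next lemma shows that a small remainder forces the joint state to be almost a product, uniformly in $d$. Fix $x_0\ge2$ such that all the ratios $r$ lie in $[2/x_0,x_0/2]$. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

**Lemma 5.** *Suppose that only scalars commute with $\rho$ and all the $L_k,L_k^\dagger$. For every faithful $\omega$,*
$$\sum_k\ \sum_{i,j:\ x_{ij}\notin[1/x_0,x_0]}|(L_k)_{ij}|^2\lambda_j|\log x_{ij}|\lesssim\mathcal R(\omega), \tag{8}$$
*and there is a faithful memory state $\mu$ with*
$$\|\omega^{1/2}-(\rho\otimes\mu)^{1/2}\|_2^2\lesssim\mathcal R(\omega). \tag{9}$$

*Proof.* The functions $(r+t)^{-1}$ are linearly independent in $L^2(0,1)$. Therefore
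$$Q(x,z)\gtrsim\frac1{1+x}\sum_r(r-x)^2|z_r|^2\gtrsim\sum_r(\sqrt x-\sqrt r)^2|z_r|^2. \tag{10}$$
For $x>x_0$ this gives $Q\gtrsim|\log x|\,|\sum_rz_r|^2$. For $x<1/x_0$ it gives $Q\gtrsim\sum_r|z_r|^2$. In the latter case, use $\frac{r-x}{r+t}=1+O(x+t)$ on $(0,1)$ to obtain also
$$Q(x,z)\ge\tfrac12|\log x|\,\Big|\sum_rz_r\Big|^2-O\Big(\sum_r|z_r|^2\Big).$$
Together with (6), these estimates prove (8).

By (6) and (10), $\|\omega^{1/2}L_{k,r}-\sqrt r\,L_{k,r}\omega^{1/2}\|_2^2\lesssim\mathcal R(\omega)$. Taking adjoints gives the same bound for $L_{k,r}^\dagger$, whose ratio is $1/r$. With $V=\rho^{-1/2}\omega^{1/2}$, it follows that
$$\sum_{k,r}\big(\|[V,L_{k,r}]\|_2^2+\|[V,L_{k,r}^\dagger]\|_2^2\big)\lesssim\mathcal R(\omega). \tag{11}$$

We claim that only scalar plant operators commute with all the $L_{k,r},L_{k,r}^\dagger$. This commutant is a $*$-algebra invariant under conjugation by $\rho$. It is therefore spanned by elements $A\neq0$ with $\rho A\rho^{-1}=rA$. For such an element, $A^\dagger A$ commutes with $\rho$ and all the $L_k,L_k^\dagger$, so it is scalar. Thus $A$ is invertible, and taking determinants gives $r=1$. Hence $A$ is scalar, as claimed.

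The quadratic form in (11) is the tensor product of a fixed form on the plant, with kernel $\mathbb CI$, and the Hilbert–Schmidt form on the memory. Consequently $\|\omega^{1/2}-\rho^{1/2}\otimes y\|_2^2\lesssim\mathcal R(\omega)$ for some memory operator $y$. The best choice is $y=\operatorname{tr}_{\rm plant}(\rho^{1/2}\omega^{1/2})$, which is positive definite. Normalizing $y$ at most doubles the distance, so $\mu=y^2/\operatorname{tr}y^2$ satisfies (9). ∎

## IV. Lower Bound on the Memory

Assume the hypotheses of Theorem 2, and apply Section III with $\rho=\rho_*$. The convex program (5) has the strictly feasible point $I/n$. It therefore has a multiplier $\theta\ge0$ with $C+\theta\Pi=J_*I$ and $\theta\mathfrak s(\rho_*)=0$. Since $C$ is not scalar, $\theta>0$ and $\mathfrak s(\rho_*)=0$. Thus
$$\operatorname{tr}C\omega+\theta\,\mathfrak s(\omega)=J_*+\theta\,\mathcal R(\omega). \tag{12}$$

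In the language of [1], $\theta S$ is a subsolution of the long-run HJB equation for every $d$. Its adjoint operator is $-\theta\log\omega$, up to a scalar.

We show that $\mathcal R$ cannot remain small by following
$$F(\omega)=\operatorname{tr}\omega^{1+i\tau},\qquad0<\tau\le\frac1{2\log nd}.$$
In this range $|F|\le1$ and $\operatorname{Re}F\ge1-\tau S\ge\frac12$. Put
$$\Lambda(\tau)=\frac{\mathcal GF(\rho_*)}{F(\rho_*)},\qquad\Theta_k(\tau)=\frac{\mathcal N_kF(\rho_*)}{F(\rho_*)}.$$

**Lemma 6.** *Uniformly in $\tau$ and in faithful $\omega$,*
$$|\mathcal GF-\Lambda F|\lesssim\tau(\sqrt{\mathcal R}+\mathcal R),\qquad|\mathcal N_kF-\Theta_kF|\lesssim\sqrt{\mathcal R}.$$

*Proof.* Let $\omega'=\rho_*\otimes\mu$ be the state in (9). Free evolution preserves product states and $F$ is multiplicative. Hence both left-hand sides vanish at $\omega'$.

For Hermitian $A,B$ and Lipschitz $\phi$, one has $\|\phi(A)-\phi(B)\|_2\le\operatorname{Lip}(\phi)\|A-B\|_2$. This is seen by taking matrix elements between eigenvectors of $A$ and of $B$. Applied to $\phi(a)=a^{1+2it}$, it gives
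$$\|\omega^{1/2+it}-\omega'^{\,1/2+it}\|_2\lesssim(1+|t|)\sqrt{\mathcal R(\omega)}. \tag{13}$$
Both $F$ and $\mathcal N_kF=(1+i\tau)\sqrt{\eta_k}\operatorname{tr}[\omega^{1+i\tau}(X_k-\operatorname{tr}X_k\omega)]$ therefore change by $O(\sqrt{\mathcal R})$ between $\omega$ and $\omega'$. This proves the second estimate. Since $\Lambda=O(\tau)$, it remains to compare $\mathcal GF(\omega)$ with $\mathcal GF(\omega')$.

Write $\ell=\log x_{ij}$, $e_\tau(\ell)=(e^{i\tau\ell}-1)/\tau$ and $\tilde L_k=L_k-\frac12\operatorname{tr}X_k\omega$. The summand in (3) is
$$\tau(1+i\tau)\,\lambda_j^{1+i\tau}e_\tau(\ell)\Big(|(L_k)_{ij}|^2+\frac{\eta_k}2\,\frac{|(\tilde L_k)_{ij}+e^\ell(\tilde L_k^\dagger)_{ij}|^2}{e^\ell-1}\Big).$$
Split the sum using a smooth compactly supported cutoff $\chi(\ell)$ that equals $1$ for $|\ell|\le\log x_0$.

In the part carrying $1-\chi$ we have $i\ne j$. Each summand there is at most a constant times
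$$\tau|\ell|\big(|(L_k)_{ij}|^2\lambda_j+|(L_k)_{ji}|^2\lambda_i\big).$$
By (8) this part is $O(\tau\mathcal R)$ at $\omega$. It vanishes at $\omega'$, where the $L_k$ connect only eigenvalues whose ratio is one of the $r$.

The part carrying $\chi$ is $\tau$ times a bounded number of expressions
$$\sum_{i,j}\overline{A_{ij}}A'_{ij}\,\lambda_i^{1/2}\lambda_j^{1/2+i\tau}g(\log x_{ij})=\int\hat g(t)\operatorname{tr}\big(A^\dagger\omega^{1/2+it}A'\omega^{1/2+i(\tau-t)}\big)dt .$$
Here $A,A'\in\{L_k,\tilde L_k,\tilde L_k^\dagger\}$, and $g(\ell)=\int\hat g(t)e^{it\ell}dt$ is smooth with fixed compact support and derivatives bounded uniformly in $\tau$. Thus $\int(1+|t|)|\hat g(t)|dt\lesssim1$. By (13) and the Cauchy–Schwarz inequality, each expression changes by $O(\sqrt{\mathcal R})$ between $\omega$ and $\omega'$. This includes the $O(\sqrt{\mathcal R})$ change of the scalar in $\tilde L_k$. ∎

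*Proof of the lower bound in Theorem 2(b).* Take an admissible control and a faithful initial state. Itô's formula for $F$ and $|F|^2$ gives
$$|\langle\mathcal GF\rangle|\le\frac2T,\qquad\sum_k\langle|\mathcal N_kF|^2\rangle\le\frac1T+2\langle|\mathcal GF|\rangle .$$
Since $\operatorname{Re}F\ge\frac12$, the first inequality and Lemma 6 bound $|\Lambda|$. They then bound $\langle|\mathcal GF|\rangle$, and the second inequality bounds the $\Theta_k$. The result is
$$|\Lambda(\tau)|+\sum_k|\Theta_k(\tau)|^2\lesssim\frac1T+\tau\langle\mathcal R\rangle^{1/2}+\langle\mathcal R\rangle .$$
By (7) and (12),
$$\theta\langle\mathcal R\rangle\le\operatorname{tr}C\bar\rho_T-J_*+\theta\log(nd)/T .$$
After this substitution, the estimate extends to every initial state by continuity. Let $T\to\infty$ and optimize over the control. With $\varepsilon_d=J_d-J_*$,
$$|\Lambda(\tau)|+\sum_k|\Theta_k(\tau)|^2\lesssim\tau\sqrt{\varepsilon_d}+\varepsilon_d . \tag{14}$$

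Expanding $F=1-i\tau S-\frac12\tau^2S_2+\cdots$ and using $\mathfrak s(\rho_*)=0$ gives
$$\Lambda(\tau)=-\tfrac12v(\rho_*)\tau^2+O(\tau^3),\qquad\Theta_k(\tau)=-i\zeta_k(\rho_*)\tau+O(\tau^2).$$
Take $\tau=c/\log nd$ with $c$ small. If $v$ or some $\zeta_k$ is nonzero at $\rho_*$, then (14) gives $\varepsilon_d\gtrsim\tau^2$.

In general, let $P_\lambda$ be the spectral projections of $\rho_*$. By (3), for every smooth $f$,
$$\mathcal G(\operatorname{tr}f)(\rho_*)=\sum_\lambda\big(a_\lambda f'(\lambda)+b_\lambda f''(\lambda)\big),\qquad b_\lambda=\tfrac12\sum_k\|P_\lambda\sigma_k(\rho_*)P_\lambda\|_2^2, \tag{15}$$
where $a_\lambda$ does not depend on $f$. The functions $\lambda^{i\tau}$ and $\tau\lambda^{i\tau}$ of $\tau$ are linearly independent. If $\rho_*$ is not frozen, the analytic function $\Lambda$ therefore vanishes at $0$ to some finite order $q\ge2$. Then (14) gives $\varepsilon_d\gtrsim\tau^{2q-2}$. ∎

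## V. Construction of the Controller

### A. Pulsed protocols

A *pulsed protocol* repeats two steps. The system evolves freely for a time $h\le1$. A unitary is then applied, depending on the record of that period and on fresh randomness. The mean evolution over one period is a channel $\Psi$.

**Lemma 7.** *Suppose that with probability $\kappa>0$ the unitary is an independent Haar unitary. Then $\Psi$ has a unique fixed state $\omega$. There is an admissible control under which $\bar\rho_T$ converges, from every initial state, to a limit within $O(h)$ of $\operatorname{tr}_{\rm mem}\omega$.*

*Proof.* The channel $\Psi$ contracts trace distances by the factor $1-\kappa$. Implement each unitary by a constant Hamiltonian of norm at most $\pi/h'$, acting for a time $h'\ll\kappa h^2$. This changes $\Psi$ by $O(h')$. The new channel is still a strict contraction, and its fixed state is within $O(h'/\kappa)$ of $\omega$. Free evolution moves the mean state by $O(h)$, and the pulses occupy a fraction $O(h)$ of the time. ∎

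*Proof of Theorem 2(a).* All $b_\lambda$ in (15) vanish, so $\sigma_k(\rho_*)=i[H_k,\rho_*]$ for some Hermitian $H_k$. Ignore the memory. After each period apply $U=\exp(-i\sum_kH_kY_k(h))$, followed by a Haar unitary from the group commuting with $\rho_*$. With probability $h^2$, apply an unrestricted Haar unitary instead.

After each pulse the mean state is a combination of the $P_\lambda$. Its weights follow a Markov chain with transition matrix $I+h\mathsf Q+o(h)$. Expanding $U$ and $G_h$ shows that $\mathsf Q$ is the compression of the Wiseman–Milburn generator [2]. That generator has jump operators $\sqrt{\eta_k}L_k-iH_k$ and $\sqrt{1-\eta_k}L_k$. In particular,
$$\mathsf Q_{\lambda\to\lambda'}\ge\sum_k(1-\eta_k)\frac{\|P_{\lambda'}L_kP_\lambda\|_2^2}{\operatorname{tr}P_\lambda}\qquad(\lambda\ne\lambda').$$
By the hypothesis on the commutant, the undirected graph of $\mathsf Q$ is connected.

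Start the filter at $\rho_*$, and let $\rho_h$ be its state at time $h$. The first-order noise cancels, so $U\rho_hU^\dagger=\rho_*+O(h)$ in $L^2$. Since $\rho_*$ is frozen, $\mathbb E\operatorname{tr}f(\rho_h)=\operatorname{tr}f(\rho_*)+o(h)$ for every polynomial $f$. Taylor's formula gives
$$\operatorname{tr}f'(\rho_*)\big(\mathbb E\,U\rho_hU^\dagger-\rho_*\big)=o(h).$$
The positive weights $\operatorname{tr}P_\lambda\rho_*$ are therefore stationary for $\mathsf Q$. A connected finite chain with a positive stationary law is irreducible. Hence the fixed state of the protocol tends to $\rho_*$ as $h\to0$, and Lemma 7 completes the proof. ∎

### B. A continuous model of the memory

We turn to Theorem 1(ii). For a positive matrix $A$, let $K_j(A)$ be the sum of its $j$ largest eigenvalues, so that
$$K_j(A)=\inf_{r\in\mathbb R}\big[je^{-r}+\operatorname{tr}(A-e^{-r})_+\big]. \tag{16}$$
We seek a joint state $\omega$, with plant marginal close to $\rho$, for which free evolution increases every proper partial sum $K_j$ in the mean. Random unitaries can then restore $\omega$ exactly, and no error accumulates.

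Put $\rho_a=(1-a)\rho+aI/n$, and fix $a_0>0$ such that $\rho_a$ is faithful for $a\in[-a_0,1]$. The function $g(a)=\mathfrak s(\rho_a)$ is smooth and convex, with $g(0)\le0$ and $g(1)<0$. Set $t_0=3+\max_a\|\log\rho_a\|$. Fix a smooth probability density $\beta$, positive on $(-1,1)$ and zero elsewhere.

Let $B$ be a large integer. We shall choose a probability density $w$ on $[0,B]$ and a function $a:[0,B]\to[-a_0,1]$. Memory levels are labelled by $(s,y)\in[0,B]\times[-1,1]$. Level $(s,y)$ carries the plant block $e^{-s-y}\rho_{a(s)}$ with multiplicity
$$d\mathsf m=e^{s+y}w(s)\beta(y)\,ds\,dy .$$
For a Hermiticity-preserving linear map $G$ on the plant, define
$$H(r,G)=\int\operatorname{tr}\big(e^{-s-y}G\rho_{a(s)}-e^{-r}\big)_+d\mathsf m=\int w(s)\operatorname{tr}\psi_{r-s}(G\rho_{a(s)})\,ds,$$
$$K(R,G)=\inf_r\big[Re^{-r}+H(r,G)\big],$$
where $\psi_t(x)=\int\beta(y)(x-e^{y-t})_+dy$. This function is smooth for $x>0$, and
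$$\psi_t'(x)=\int_{-\infty}^{t+\log x}\beta,\qquad(\partial_t^2+\partial_t)\psi_t(x)=x\beta(t+\log x).$$

At $G=\mathrm{id}$ we therefore have
$$\pi(r):=(\partial_r^2+\partial_r)H=\int w(s)\operatorname{tr}\big[\rho_{a(s)}\,\beta(r-s+\log\rho_{a(s)})\big]ds,$$
$$\pi_k(r):=\partial_rD_GH[\mathcal B_k]=\int w(s)\operatorname{tr}\big[(\mathcal B_k\rho_{a(s)})\,\beta(r-s+\log\rho_{a(s)})\big]ds .$$
The function minimized in $K$ is convex in $e^{-r}$, so its critical points are global minimizers. Suppose that $r$ is the minimizer for $K(R,\mathrm{id})$ and that $\pi(r)>0$. Implicit differentiation gives
$$\begin{aligned}\mathcal I(r)&:=D_GK[\mathcal L]+\tfrac12\sum_kD_G^2K[\mathcal B_k,\mathcal B_k]\\&=\int w(s)\Phi(a(s),r-s)\,ds-\sum_k\frac{\pi_k(r)^2}{2\pi(r)},\end{aligned} \tag{17}$$
where, in an eigenbasis of $\rho_a$,
$$\Phi(a,t)=\operatorname{tr}\psi_t'(\rho_a)\mathcal L\rho_a+\tfrac12\sum_{k,i,j}\psi_t'[\lambda_i,\lambda_j]\,|(\mathcal B_k\rho_a)_{ij}|^2 .$$

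**Lemma 8.** *For large $B$ one can choose $w>0$ and $a$ with the following properties, all constants being independent of $B$.*

*(i) The function $a$ is Lipschitz and equals $1$ within distance $5t_0$ of both endpoints.*

*(ii) $\int wa=O(B^{-2})$.*

*(iii) $\pi(r)\gtrsim B^{-3}$ and $\mathcal I(r)\gtrsim B^{-3}$ for $r\in[t_0,B-t_0]$.*

*Proof.* For a large constant $D$, take
$$w(s)\propto(s+D)^2(B+D-s)^2,\qquad\epsilon=\frac{w'}w,\qquad\delta(s)=\frac1{s+D}+\frac1{B+D-s}.$$
Then $\delta\le2/D$, $|\epsilon|\le2\delta$, $|\epsilon'|\le2\delta^2$ and $|\delta'|\le\delta^2$.

The integrals $\pi$, $\pi_k$ and $\int w\Phi$ all have the form $\int w(s)\phi(a(s),r-s)ds$, with $\phi(a,t)$ smooth and zero for $|t|\ge t_0$. For $\Phi$ this uses $\operatorname{tr}\mathcal L\rho_a=0$. The integrals $\int\phi(a,t)dt$ are, respectively,
$$1,\qquad\operatorname{tr}\mathcal B_k\rho_a,\qquad-g(a)+\tfrac12\sum_k(\operatorname{tr}\mathcal B_k\rho_a)^2 .$$
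The last value follows from (3) and $\int(\psi_t'(x)-\psi_t'(x'))dt=\log x-\log x'$.

Put $\xi(r)=\delta(r)^2+\operatorname{ess\,sup}_{|s-r|\le t_0}|a'(s)|$. Expand $w(r-t)=w(r)(1-t\epsilon(r)+O(\delta(r)^2))$ and $a(r-t)=a(r)+O(\xi(r))$. The squares of $\operatorname{tr}\mathcal B_k\rho_a$ cancel in (17). When $\xi$ is small we obtain, on $[t_0,B-t_0]$,
$$\pi\ge w/2,\qquad\mathcal I/w=-g(a)+b(a)\epsilon+O(\xi), \tag{18}$$
for a smooth function $b$. Neither $b$ nor the implicit constant depends on $D$, $B$ or the choice of $a(\cdot)$.

If $g(0)=0$, then $g'(0)\le g(1)<0$, and we set $c_1=b(0)/g'(0)$. If $g(0)<0$, we set $c_1=0$. In both cases there is $c_2>0$ such that, for small $|\epsilon|$ and $c_1\epsilon\le a\le1$,
$$-g(a)+b(a)\epsilon\ge c_2(a-c_1\epsilon)-O(\epsilon^2). \tag{19}$$
In the first case, the left side is $O(\epsilon^2)$ at $a=c_1\epsilon$, and $g$ lies below its chord from $c_1\epsilon$ to $1$. In the second case, $g$ is bounded above by a negative constant on $[0,1]$.

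With constants $A$ and $\nu\le1/t_0$ to be chosen, define
$$a=\min\{1,\ c_1\epsilon+A\delta^2+\varphi\},\qquad\varphi(s)=2e^{-\nu(s-5t_0)}+2e^{-\nu(B-s-5t_0)}.$$
Take $D$ so large that $\delta\le1$, $A\delta\le1$ and $|c_1\epsilon|\le\min\{a_0,\frac12\}$. Put $\bar\varphi=\min\{\varphi,2\}$. Then
$$a-c_1\epsilon\ge\tfrac16(A\delta^2+\bar\varphi),\qquad\xi\le c_3(\delta^2+\nu\bar\varphi),$$
with $c_3$ independent of $A,\nu,D,B$. The second bound uses that $a'=0$ almost everywhere on $\{a=1\}$, while $\varphi\le2$ on $\{a<1\}$.

Choose $\nu$ small, then $A$ large, then $D$ large. By (18) and (19), $\mathcal I\ge w\delta^2$. The function $w\delta^2$ is constant and of order $B^{-3}$, and $w\gtrsim B^{-3}$. This proves (iii), and (i) is clear.

Finally, $\int w\epsilon=w(B)-w(0)=0$. Also $0\le a-c_1\epsilon\le A\delta^2+\varphi$, with $\int w\delta^2=O(B^{-2})$ and $\int w\varphi=O(B^{-3})$. This proves (ii). ∎

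The correction $c_1\epsilon$ is of order $1/B$ in the bulk, but it has mean zero. This cancellation produces the inverse square.

### C. A finite memory

*Proof of Theorem 1(ii).* Set $B=\lfloor\frac12\log d\rfloor$, $h=B^{-50}$ and $\Delta=B^{-54}$. These exponents are not optimized.

*Step 1: a finite period.* Suppose that the minimizer for $K(R,\mathrm{id})$ lies in $[t_0,B-t_0]$. At that point $Re^{-r}\le K(R,\mathrm{id})\le1$. Hence $Re^{-r}+H(r,G)$ has derivatives bounded uniformly in $B$ on a fixed neighbourhood of $(r,\mathrm{id})$. Its second $r$-derivative at the minimizer is $\pi(r)\gtrsim B^{-3}$.

By the implicit function theorem, $K(R,\cdot)$ is smooth on a ball of radius $cB^{-6}$ around $\mathrm{id}$. Its second derivatives there are $O(B^3)$ and its third derivatives are $O(B^9)$. Since $0\le K(R,G)\lesssim\|G\|$, the second-order Taylor remainder is $O(B^{21}\|G-\mathrm{id}\|^3)$ for all positive maps $G$.

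By (2), $G_h-\mathrm{id}$ has mean $h\mathcal L+O(h^2)$, second moment $h\sum_k\mathcal B_k\otimes\mathcal B_k+O(h^{3/2})$, and third absolute moment $O(h^{3/2})$. Therefore
$$\mathbb E_0K(R,G_h)-K(R,\mathrm{id})=h\mathcal I(r)+O(B^{21}h^{3/2})\gtrsim B^{-53}. \tag{20}$$

*Step 2: discretization.* Divide $[0,B]\times[-1,1]$ into $N_c=2B/\Delta^2$ squares $z$ of side $\Delta$, with lower left corners $(s_z,y_z)$. The total mass $|\mathsf m|$ is at most $e^{B+1}$, so
$$N:=\frac{d-N_c}{|\mathsf m|}\gtrsim e^B .$$
Choose positive integers $n_z\in[N\mathsf m(z),N\mathsf m(z)+2]$ with sum $d$. Let $\varpi$ be the block-diagonal operator on $\mathbb C^n\otimes\mathbb C^d$ that contains $n_z$ copies of $e^{-s_z-y_z}\rho_{a(s_z)}$. Put $\omega=\varpi/\operatorname{tr}\varpi$. By Lemma 8,
$$\operatorname{tr}_{\rm mem}\omega=\rho+O(B^{-2}). \tag{21}$$
The map $A\mapsto\operatorname{tr}(A-e^{-r})_+$ is 1-Lipschitz in trace norm. Thus, uniformly in $r$,
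$$N^{-1}\operatorname{tr}(G\varpi-e^{-r})_+=H(r,G)+O(\Delta\|G\|). \tag{22}$$
By (16), $N^{-1}K_j(G\varpi)=K(j/N,G)+O(\Delta\|G\|)$ for positive $G$.

*Step 3: strict majorization.* We claim that
$$\mathbb E_0K_j(G_h\varpi)>K_j(\varpi)\qquad(1\le j<nd). \tag{23}$$
Let $e^{-r_j}$ be the $j$th largest eigenvalue of $\varpi$, and let $R=j/N$.

Suppose first that $r_j\in[2t_0,B-2t_0]$. By (16) and (22), $r_j$ minimizes $Re^{-r}+H(r,\mathrm{id})$ up to $O(\Delta)$. As a function of $x=e^{-r}$, this expression has second derivative $\pi(r)/x^2\gtrsim B^{-3}/x^2$ for $|r-r_j|\le1$. Since $\Delta\ll B^{-3}$, its minimizer is within $1$ of $r_j$. Now (20) applies, and its gain exceeds the $O(\Delta)$ discretization error.

Suppose next that $r_j\notin[2t_0,B-2t_0]$. By Lemma 8(i), every eigenvalue $e^{-r}$ of a nonscalar block has $r\in(4t_0,B-4t_0)$. The $j$ largest eigenvalues can therefore be taken to consist of whole blocks and at most part of one scalar block. Each whole block keeps its trace in the mean under $G_h$. Moreover,
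$$G_h(I)=I+\sum_k\sqrt{\eta_k}X_kY_k(h)+O(h)\quad\text{in }L^2 .$$
By (A2) and $\Delta\ll\sqrt h$, the extreme eigenvalues of $G_h(I)$ have ratio greater than $e^\Delta$ with positive probability. There are two cases.

- The selection contains $l$ eigenvalues of a scalar block, with $0<l<n$. After the evolution, select the $l$ largest eigenvalues of that block. Their sum is at least the fraction $l/n$ of its trace, and is strictly larger with positive probability.
- The selection ends with a complete scalar block. Near both endpoints, the levels $s_z+y_z$ of the scalar blocks fill a grid of spacing $\Delta$. The next block is therefore scalar and smaller by a factor of at most $e^\Delta$. With positive probability, we gain by exchanging the smallest evolved eigenvalue of the first block for the largest of the second.

This proves (23).

*Step 4: the protocol.* Let $\lambda$ be the decreasing eigenvalue list of $\omega$, and let $\bar\lambda$ be the $\mathbb E_0$-mean of the decreasing eigenvalue list of $G_h\omega$. Both sum to $1$. By (23), for small $\kappa>0$ the probability vector
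$$\lambda'=\frac{\lambda-\kappa\mathbf 1/(nd)}{1-\kappa}$$
is majorized by $\bar\lambda$. A vector majorized by another is a convex combination of its permutations [16, Ch. II]. Hence some random permutation takes $\bar\lambda$ to $\lambda'$ in the mean.

At the end of each period, the controller computes $G_h$ from the record. With probability $1-\kappa$, it rotates $G_h\omega$ into decreasing diagonal form in the eigenbasis of $\omega$ and then applies this random permutation. With probability $\kappa$, it applies a Haar unitary. The mean channel satisfies $\Psi\omega=\omega$. Lemma 7 and (21) complete the proof. ∎

Faithful states are dense in $\mathcal E$, so $J_d\to J_*$. Taking $\rho=\rho_*$ gives the upper bound in Theorem 2(b), after enlarging $c'$ to cover small $d$. Theorems 1 and 2 are now proved.

## VI. Example: Controlled Two-Level Atom

Consider an atom with unit decay rate and $L=|g\rangle\langle e|$, under homodyne detection of efficiency $0<\eta<1$ [6]. Then $X$ is the Pauli matrix $\sigma_x$, and only scalars commute with $L$ and $L^\dagger$. The ground state spans an invariant subspace, so we apply Theorem 2 directly.

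Write the Bloch vector as $r(e_x,e_y,e_z)$, where $(e_x,e_y,e_z)$ is a unit vector and the excited state is the north pole. With $b=\log\frac{1+r}{1-r}$, formula (4) becomes
$$\mathfrak s=\frac{(1-\eta)b}4\big[2e_z+r(1+e_z^2)\big]-\frac\eta2(1-r^2)\Big[e_x^2+(1-e_x^2)\frac b{2r}\Big].$$
The entropy noise is $\zeta=-\frac12\sqrt\eta\,b\,(1-r^2)e_x$.

Let $C$ be the infidelity with a pure target whose Bloch vector is $\mathbf q\ne(0,0,-1)$. Every minimizer of (5) is faithful. Indeed, $\mathfrak s\to+\infty$ at each pure state other than the ground state. The ground state is not optimal either. At a small angle $\phi$ from the south pole, $\mathcal E$ contains the states with
$$r=\frac{2\cos\phi}{1+\cos^2\phi}=1-O(\phi^4).$$
Some of these improve on the ground state when $\mathbf q$ is off the vertical axis. When $\mathbf q=(0,0,1)$, the state $I/2$ improves on it.

The function $\mathfrak s$ is even in $e_x$, which leads to two regimes.

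**The target has $q_x\ne0$.** The multiplier condition forces $e_x\ne0$ at the minimizer, so $\zeta\ne0$. No finite memory reaches $J_*$, and the excess cost with $k$ qubits is of exact order $k^{-2}$.

**The target has $q_x=0$.** By symmetry and convexity there is a minimizer with $e_x=0$. At this state $\mathfrak s=\zeta=0$ and $r>0$. Nearby, every trace function is a smooth function of $S$, so the state is frozen. Markovian feedback approaches $J_*$, and no amount of memory improves on it.

For the excited target, symmetry places a minimizer on the vertical axis, where $\mathfrak s=0$ gives $r=\eta/(2-\eta)$. The supremum of the long-run excited population, over all admissible controls and all finite memories, is therefore exactly $1/(2-\eta)$.

## VII. Conclusions

For a finite-dimensional plant satisfying (A1) and (A2), with unrestricted Hamiltonian control, the large-memory limit of the long-run problem is the convex program (5). Constraints on long-run averages can be added directly to this program, provided they are strictly feasible in $\mathcal E$. For irreducible couplings and almost every cost, the limit is approached as the inverse square of the number of memory qubits.

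We have not determined the leading constant. We have also not found the sharp exponent for the exceptional nonfrozen minimizers at which $v$ and all the $\zeta_k$ vanish. The lower bounds remain valid when the Hamiltonians are restricted, but the upper bounds use arbitrarily strong pulses and a noiseless memory. The effect of bounded control strength and of memory noise remains to be studied.

## Appendix: Generic Costs

*Proof of Theorem 3.* By Schur's lemma, only scalars commute with all the $L_k$.

We first show that every state in $\mathcal E$ is faithful. Suppose that faithful states with $\mathfrak s\le0$ converge to a singular state, and pass to a subsequence along which their eigenbases converge. Apply Lemmas 4 and 5 with $d=1$ and reference state $I/n$. The remainders stay bounded. By (8), all matrix elements of the $L_k$ from the support of the limit to its kernel must vanish. That support is then a common nontrivial invariant subspace, a contradiction. Thus the hypotheses of Theorem 2 hold for every nonscalar $C$.

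On faithful states $\mathfrak s$ is real analytic. By (9) with $d=1$, its Hessian is positive definite. Since $\mathfrak s(I/n)<0$, the boundary $\partial\mathcal E=\{\mathfrak s=0\}$ is a compact, connected, analytic convex hypersurface of positive curvature. Its Gauss map is a diffeomorphism onto the unit sphere of traceless Hermitian matrices. The minimizer $\rho_*$ is the point whose inward normal is the direction of the traceless part of $C$.

Choose $k$ as in (A2), and consider $\rho(t)=e^{tX_k}/\operatorname{tr}e^{tX_k}$. This curve starts in the interior of $\mathcal E$ and tends to a singular state, so it meets $\partial\mathcal E$ at some $t>0$. There
$$\zeta_k(\rho(t))=-\sqrt{\eta_k}\;t\operatorname{Var}_{\rho(t)}(X_k)\ne0 .$$
The analytic function $\zeta_k$ is therefore not identically zero on $\partial\mathcal E$, and its zero set is closed and null. The corresponding costs, together with the scalars, form a closed null set. For every other $C$ we have $\zeta_k(\rho_*)\ne0$. Then some $b_\lambda$ in (15) is positive, so $\rho_*$ is not frozen, and Theorem 2(b) applies with $p=2$. ∎
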